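# Recentering Can Certify TWFE Inference: The Exact Cost of Zero Exposure under Unknown Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-way fixed-effects (TWFE) interval can be wrongly centered when its treated-cell weights differ from those of the target. Halkiewicz (2026) measures this exposure by a design statistic $\Gamma$. We ask what it costs, in units of the TWFE standard error, to remove the exposure altogether. Suppose units share an unknown, arbitrary serial covariance. Then one explicit estimator is unbiased under all effect heterogeneity and has standard deviation at most $\rho$ times that of TWFE, where $\rho$ is a closed-form function of cohort sizes and adoption dates. No estimator has a smaller worst-case factor, even one that is nonlinear and knows the covariance. The imputation estimator can miss the factor by an unbounded multiple. With many clusters, moving the reported interval without widening it can hold a nominal $5\%$ test to size $10\%$, for all effects and covariances, exactly when $\rho\le1.1916$. Positive weights bound $\rho$; a small $\Gamma$ does not. An extension to arbitrary targets gives the exact power that a certificate of small TWFE bias can guarantee. We find $\rho=1.052$ in the castle-doctrine design and $\rho=1.216$ in the Callaway–Sant'Anna minimum-wage design.

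## 1 Introduction

A TWFE confidence interval has a center and a width. Under staggered adoption and heterogeneous effects, the center need not estimate the average effect on the treated (de Chaisemartin and D'Haultfœuille, 2020; Goodman-Bacon, 2021). Robust estimators correct it. They also have different sampling noise, and how much precision they lose depends on serial dependence that the researcher does not know.

Halkiewicz (2026) studies when the conventional interval may be kept. Its worst-case mean shift is $c\Gamma/q$, where $\Gamma$ is the design's exposure, $c$ the size of the heterogeneity, and $q$ the cluster-score noise. Only $\Gamma$ is known before outcomes are seen. A certificate therefore needs a heterogeneity pilot and its covariance matrix, and it can be inconclusive when cohorts are thin.

This paper asks the complementary question. Exposure can be set to zero by changing the estimator's weights. How much noise must that add, measured against the TWFE standard error? Can the answer, like $\Gamma$, be read from the adoption pattern alone?

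It can, and the answer is exact. Let $m_k$ of the $G$ units have adopted by the $k$th adoption date, and put $A_k=Gm_k/(G-m_k)$. Give each adopter the share of the panel that precedes its adoption, and give never-treated units the value zero. Let $B_k$ be the centered sum of squares of these values over the first $m_k$ adopters and the never-treated units. The smallest factor that holds for every serial covariance is

$$
\rho=\frac{n_w}{N_1}\max_k\sqrt{\frac{A_k}{B_k}},
$$

where $N_1$ counts treated cells and $n_w$ is the sum of squares of residualized treatment.

We make three contributions. First, we derive this formula, construct an estimator that attains it, and prove a matching lower bound over all estimators. Second, we turn it into an outcome-free condition that is necessary and sufficient for repairing the reported interval by recentering. Third, we solve the same problem for every linear target. Applied to the TWFE bias itself, the solution shows which certificates can retain power when serial dependence is unrestricted.

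The results assume a covariance common to the units. Appendix C relaxes this assumption and shows that it cannot simply be dropped. All proofs are in Appendix A.

### 1.1 Relation to the literature

Existing efficiency results fix or estimate the covariance. Borusyak, Jaravel and Spiess (2024) show that imputation is best linear unbiased under spherical errors, and Harmon (2023) treats random-walk errors. Kennedy-Shaffer (2024) and Chaudhuri (2026) optimize using working covariances. Chen, Sant'Anna and Xie (2025) derive semiparametric efficiency bounds, and they raise the question of whether robustness must cost precision relative to TWFE. Hull (2026) and Proserpio (2026) examine that cost in published studies. Armstrong, Kline and Sun (2025) and Arora and Wagle (2026) compare restricted and unrestricted estimators given their covariance. To our knowledge, none of these papers gives a comparison with TWFE that holds for every serial covariance.

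Our tools come from operator theory. The general formula applies the distance formula of Arveson (1975), which we obtain in the standard way from Parrott (1978). The cumulative ratio $A_k/B_k$ is an instance of the triangular interpolation criterion of Lance (1969). Alexopoulos (2026) also chooses weights on untreated cells by an operator-norm criterion, in order to control bias. What is new here is the reduction of the variance comparison to a triangular completion, its closed-form solution, and the consequences for inference.

Two further ideas are borrowed. Sandwich variances are known to be conservative under fixed heterogeneity (Abadie, Imbens and Zheng, 2014). Kaplan and Liu (2024) center an interval at a biased estimator and use an unbiased estimator's standard error; we use the opposite pairing.

## 2 Theory and diagnostic

### 2.1 Setup and design exposure

The panel is balanced, with $G$ units and $T$ periods. Cohort $k=1,\dots,J$ contains $n_k\ge1$ units and adopts an absorbing treatment at date $g_k$, where $2\le g_1<\dots<g_J\le T$. Group $0$ contains $n_0\ge1$ never-treated units. We condition on the $G\times T$ treatment matrix $D$. The outcome matrix is

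$$
Y=\mu\mathbf 1'+\mathbf 1\lambda'+\Delta+\varepsilon. \tag{1}
$$

The unit effects $\mu$, time effects $\lambda$ and treatment effects $\Delta$ are fixed and unrestricted, except that $\Delta$ vanishes on untreated cells.

**Assumption 1 (Common serial covariance).** The rows $\varepsilon_i$ are independent, with mean zero and a common positive definite covariance $\Sigma$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Let $\widetilde D$ be $D$ after two-way demeaning, with rows $d_i'$. Put $n_w=\|\widetilde D\|_F^2$ and $W=\widetilde D/n_w$, so that the TWFE estimator is $\widehat\beta=\langle W,Y\rangle$. The TWFE and uniform weights on treated cells are $w=D\circ W$ and $u=D/N_1$. The target and the exposure are

$$
\mathrm{ATT}=\langle u,\Delta\rangle,\qquad \Gamma=\sqrt{N_1}\,\|w-u\|_F .
$$

A linear estimator $\langle V,Y\rangle$ has standard deviation $s_\Sigma(V)=\sqrt{\operatorname{tr}(V\Sigma V')}$. In the notation of Halkiewicz (2026), $s_\Sigma(W)=q/\sqrt{n_w}$. For a matrix $a$ supported on treated cells, the estimator is unbiased for $\langle a,\Delta\rangle$ throughout (1) exactly when $V$ belongs to

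$$
\mathcal V(a)=\{V:\ V\mathbf 1=0,\ V'\mathbf 1=0,\ D\circ V=a\}.
$$

Thus $\mathcal V(u)$ is the set of linear estimators that remove the fixed effects and have zero exposure.

**Definition 1 (Cost of a target).**

$$
\rho(a)=\inf_{V\in\mathcal V(a)}\ \sup_{\Sigma\succ0}\ \frac{s_\Sigma(V)}{s_\Sigma(W)},\qquad \rho=\rho(u).
$$

### 2.2 The exact cost of zero exposure

Let $m_k=n_1+\dots+n_k$ and $\ell_k=(g_k-1)/T$, with $m_0=\ell_0=0$. Let $x_k\in\mathbb R^T$ be cohort $k$'s demeaned treatment path, which equals $\ell_k$ from $g_k$ onward and $\ell_k-1$ before. Put $x_0=0$. Write $\bar\ell_k$ and $\bar x_k$ for averages over groups $0,\dots,k$, weighted by group size. Define

$$
A_k=\frac{Gm_k}{G-m_k},\qquad B_k=\sum_{j=0}^k n_j(\ell_j-\bar\ell_k)^2,\qquad R=\max_{1\le k\le J}\frac{A_k}{B_k}. \tag{2}
$$

Both sequences increase strictly from $A_0=B_0=0$.

The optimal estimator uses time contrasts $b_j$ and mixing weights $\omega_{kj}$:

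$$
b_j=\frac{x_j-\bar x_{j-1}}{\ell_j-\bar\ell_{j-1}},\qquad
\omega_{kj}=\frac{\operatorname{length}\big([A_{k-1},A_k]\cap[RB_{j-1},RB_j]\big)}{A_k-A_{k-1}}.
$$

Let $\bar Y_k$ be cohort $k$'s mean outcome path, and let $\bar Y_{>k}$ be the mean path of all units still untreated at $g_k$. Set

$$
\widehat\theta=\frac1{N_1}\sum_{k=1}^J\frac{n_kG}{G-m_{k-1}}\sum_{j\le k}\omega_{kj}\,(\bar Y_k-\bar Y_{>k})'b_j. \tag{3}
$$

Every weight in (3) is determined by the design.

**Theorem 1 (Exact cost).** *Under Assumption 1, the following hold.*

*(a) $\rho=(n_w/N_1)\sqrt R$.*

*(b) $\widehat\theta$ is unbiased for $\mathrm{ATT}$, and $\operatorname{Var}(\widehat\theta)\le\rho^2\operatorname{Var}(\widehat\beta)$ for every $\Sigma$.*

*(c) For each $0<r<\rho$ there is a $\Sigma$ such that, with $N(0,\Sigma)$ errors, every measurable estimator $\widetilde\theta$ satisfies*

$$
\sup_{\mu,\lambda,\Delta}\mathbb E(\widetilde\theta-\mathrm{ATT})^2\ge r^2\operatorname{Var}(\widehat\beta).
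$$

*The estimator $\widetilde\theta$ may depend on $\Sigma$.*

Knowing the covariance thus gives no improvement in the worst case. The least favorable errors are driven by one factor that switches on at an adoption date and resembles a treatment effect for the cohorts already treated.

### 2.3 Why exposure does not determine the cost

Let $w_{\min}$ be the smallest treated-cell weight.

**Proposition 1 (Exposure and positive weights).**

*(a) $\rho^2\ge1+(n_w/N_1)\Gamma^2$. Moreover, $\rho=1$ if and only if $J=1$.*

*(b) If $w_{\min}>0$, then $\rho\le1/(N_1w_{\min})$. The ratio of the two sides tends to one as $n_0\to\infty$ with the treated cohorts fixed.*

*(c) For each $T\ge3$ there are designs with positive weights along which $\Gamma\to0$ and $\rho\to T-1$.*

Positive weights therefore do carry a guarantee. If each weight is at least half its uniform value, full robustness at most doubles the standard deviation, whatever the serial dependence.

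The standard robust estimators need not attain the optimal factor.

**Proposition 2 (Standard estimators).**

*(a) If $g_1\ge3$, the long-difference estimator of $\mathrm{ATT}$ (Callaway and Sant'Anna, 2021) has an infinite worst-case ratio to TWFE.*

*(b) The imputation estimator has worst-case ratio $\rho_{\rm imp}=(n_w/N_1)\sqrt\xi$. Here $\xi$ is the unique root above $\max_k\beta_k$ of*

$$
\sum_{k=1}^J\frac{n_k}{G}\,\frac{\xi}{\xi-\beta_k}=1,\qquad \beta_k=\frac{G^2}{(G-m_{k-1})(G-m_k)\ell_k^2}.
$$

*(c) Fix $T$ and $J\ge2$ adoption dates. If $n_k\asymp G$ for $k\ge1$ and $n_0/G\to0$, then $\rho\asymp\sqrt{G/n_0}$, whereas $\rho_{\rm imp}\gtrsim G/n_0$.*

### 2.4 Threshold and recentered inference

Let $\widehat\varepsilon_i$ be the TWFE residuals. The reported standard error is given by

$$
\widehat{\mathrm{SE}}^2=\frac{G}{G-1}\,\frac1{n_w^2}\sum_i(d_i'\widehat\varepsilon_i)^2 .
$$

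**Assumption 2 (Many clusters).** $T$ and $\Sigma$ are fixed and $G\to\infty$. The shares $n_0/G$ and $m_J/G$ are bounded away from zero, and $\mathbb E\|\varepsilon_i\|^4$ is uniformly bounded.

Individual cohorts may contain a single unit, and $\Delta$ need not be local or bounded.

**Theorem 2 (Recentering).**

*(a) Under Assumptions 1 and 2, uniformly in $z>0$,*

$$
\sup_{\mu,\lambda,\Delta}\Pr\{|\widehat\theta-\mathrm{ATT}|>z\,\widehat{\mathrm{SE}}\}\le2\Phi(-z/\rho)+o(1).
$$

*(b) Let $G\to\infty$ by replicating a fixed design, which leaves $\rho$ unchanged. For each $0<r<\rho$ there is a $\Sigma$ such that, with $N(0,\Sigma)$ errors, every sequence of estimators $\widetilde\theta$ and every $z>0$ satisfy*

$$
\liminf_G\ \sup_{\mu,\lambda,\Delta}\Pr\{|\widetilde\theta-\mathrm{ATT}|>z\,\widehat{\mathrm{SE}}\}\ge2\Phi(-z/r).
$$

Take a nominal level $\alpha$ and a size tolerance $\delta$. In this asymptotic sense, some center makes the reported width adequate for all effects and covariances if and only if

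$$
\rho\le\rho^\dagger:=\frac{z_{1-\alpha/2}}{z_{1-(\alpha+\delta)/2}}. \tag{4}
$$

At $\alpha=\delta=0.05$, the threshold is $1.1916$. Whether or not (4) holds, $\widehat\theta\pm z_{1-\alpha/2}\,\rho\,\widehat{\mathrm{SE}}$ has asymptotic coverage at least $1-\alpha$.

### 2.5 Other targets and the power of certificates

Let $\mathcal F_k\subset\mathbb R^G$ be the vectors supported on cohorts $1,\dots,k$. Let $\mathcal H_k\subset\mathbb R^T$ be the vectors supported on periods $t\ge g_k$. For $f\in\mathcal F_k$ and $h\in\mathcal H_k$, the matrix $fh'$ is a rank-one effect profile on a rectangle of treated cells. Write $\bar f$ for the mean of $f$ over all $G$ units.

**Theorem 3 (Rectangle formula).** *For every $a$ supported on treated cells,*

$$
\rho(a)=\max_{1\le k\le J}\ \sup_{f\in\mathcal F_k,\ h\in\mathcal H_k}\frac{|f'ah|}{\|f-\bar f\mathbf 1\|\,\|Wh\|}, \tag{5}
$$

*with $0/0=0$ and $x/0=\infty$ for $x>0$. The infimum defining $\rho(a)$ is attained whenever it is finite.*

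The target $a=w-u$ is the TWFE bias. Its cost $\zeta=\rho(w-u)$ is finite, and (10) below gives it as the square root of the largest eigenvalue among $J$ explicit $2\times2$ matrices.

This cost governs certification. Let $S$ be a linear class of effect profiles containing the constants, and let $P_S$ project onto its centered part. Put $\Gamma_S=\sqrt{N_1}\|P_S(w-u)\|_F$. The realized shift and the envelope of Halkiewicz (2026) are

$$
\eta=\frac{\langle w-u,\Delta\rangle}{s_\Sigma(W)},\qquad
K_S=\frac{\Gamma_S\,\|P_S\Delta\|_F}{\sqrt{N_1}\,s_\Sigma(W)}.
$$

That paper's adequacy threshold at $\alpha=\delta=0.05$ is $\eta^\dagger=0.652358$.

Take Gaussian errors, leave $\Delta$ unrestricted, and fix $\gamma\in(0,1)$. A *certificate* for $|\eta|$, or for $K_S$, is a possibly randomized rule that passes with probability at most $\gamma$ whenever that quantity exceeds $\eta^\dagger$. We allow the rule to know $\Sigma$. The *guaranteed power* is

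$$
\inf_{\Sigma\succ0}\ \sup_{\text{certificates}}\ \inf_{\mu,\lambda,\ \Delta\propto D}\Pr(\text{pass}).
$$

For standard normal $Z$, define $t_b$ by $\Pr(|Z+b|\le t_b)=\gamma$, and put $\Pi(b)=\Pr(|Z|\le t_b)$. This is the power of the optimal Gaussian equivalence test (Romano, 2005).

**Theorem 4 (Guaranteed power).** *Let $J\ge2$.*

*(a) The guaranteed power for $|\eta|$ is exactly $\Pi(\eta^\dagger/\zeta)$, which exceeds $\gamma$.*

*(b) Suppose $S$ contains every event-time profile. The guaranteed power for $K_S$ exceeds $\gamma$ if and only if every period from $g_1$ to $T$ is an adoption date. Otherwise it equals $\gamma$.*

Part (b) covers the event-time, additive and saturated classes. After the first adoption, a single period without new adopters is enough to remove any guarantee of power for these envelopes.

> **Four-step audit.**
> 1. Compute $A_k$, $B_k$ and $\rho$ from cohort sizes and adoption dates.
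> 2. Compute $\widehat\theta$ from (3).
> 3. If $\rho\le\rho^\dagger$, moving the reported interval to $\widehat\theta$ meets the tolerance.
> 4. To obtain full nominal coverage in any design, also multiply its width by $\rho$.

## 3 Applications and empirical verdicts

We evaluate two designs studied by Halkiewicz (2026). The calculations use no outcomes, and Appendix B lists their inputs.

**Table 1. Design diagnostics**

| Design | $G\times T$ | $\Gamma$ | $\rho$ | $\rho_{\rm imp}$ | Worst-case recentered size | $\zeta$ | Guaranteed power for $\lvert\eta\rvert$ |
|---|---|---|---|---|---|---|---|
| Minimum wage | $2{,}284\times7$ | 0.270 | 1.216 | 1.243 | 10.7% | 0.278 | 0.52 |
| Castle doctrine | $50\times11$ | 0.211 | 1.052 | 1.062 | 6.3% | 0.252 | 0.66 |

*Notes:* Size is the asymptotic value $2\Phi(-z_{0.975}/\rho)$. Power uses $\gamma=0.05$.

### 3.1 Minimum wages: recentering narrowly fails

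In the design of Callaway and Sant'Anna (2021), zero exposure costs at most $21.6\%$ in standard deviation. This slightly exceeds the threshold, so no center makes the reported width adequate for every covariance. Centering at $\widehat\theta$ and using critical value $2.38$ restores $95\%$ coverage. The binding term is the 2004 cohort, although it contains only 100 counties.

### 3.2 Castle doctrine: a certificate without a pilot

For the design of Cheng and Hoekstra (2013), the pilot-based audit certifies the homicide regression under additive heterogeneity and is inconclusive for the saturated class. Here zero exposure costs at most $5.2\%$. The recentered test has asymptotic size at most $6.3\%$ for every heterogeneity profile and every outcome satisfying the assumptions. No pilot covariance is needed. With 50 states, the size statement remains an approximation, whereas the variance bound is exact under Assumption 1.

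## 4 Practical implications

In both applications, imputation is within three percent of the optimal factor. Proposition 2 supplies that assurance from the design, and it shows that the assurance can fail when never-treated units are scarce. The long-difference estimator has no finite guarantee in either application.

Both designs also have a period without new adopters after the first adoption. Their event-time, additive and saturated envelope certificates therefore have guaranteed power $\gamma$. This does not invalidate a certificate that was issued. It means that the ability to issue one depends on the serial covariance.

Finally, $\rho$ is a worst case. The least favorable covariance is generally nonstationary, and the cost under a particular covariance may be much smaller. Like the TWFE model itself, (1) imposes parallel trends in all periods.

## 5 Conclusion

The exposure $\Gamma$ measures how far heterogeneity can move the TWFE coefficient. The factor $\rho$ measures how much noise is needed to remove that risk. Under a common serial covariance, both are functions of the adoption pattern. The factor has a closed form, is attained by an explicit estimator, and cannot be improved by any estimator. It determines whether the reported interval can be repaired by moving it or must also be widened.

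## Appendix A. Proofs

### A.1 Notation and elementary identities

For a unit in group $k$, $d_i=x_k-\bar x_J$. The entries of $\bar x_J$ are nondecreasing in $t$. Hence the smallest treated entry of $\widetilde D$ is $\ell_1-\bar\ell_J$, attained by cohort 1 at date $T$. The treated entries are all equal if and only if $J=1$.

Any $\Sigma\succ0$ is a sum of matrices $hh'$, and each $hh'$ is a limit of positive definite matrices. Therefore

$$
\sup_{\Sigma\succ0}\frac{s_\Sigma(V)}{s_\Sigma(W)}\le r
\iff \|Vh\|\le r\|Wh\|\quad\text{for all }h\in\mathbb R^T. \tag{6}
$$

**Lemma 1 (Rectangle experiments).** *Let $f\in\mathcal F_k$ and $h\in\mathcal H_k$. Let $r>0$ be smaller than the ratio in (5) at $(f,h)$. For small $\epsilon>0$, the covariance $\Sigma=hh'+\epsilon I$ has two properties.*

*(i) Every $V\in\mathcal V(a)$ satisfies $s_\Sigma(V)\ge r\,s_\Sigma(W)$.*

*(ii) With Gaussian errors, the submodel*

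$$
\mu=0,\qquad \lambda=-\tau\bar f h,\qquad \Delta=\tau fh',\qquad \tau\in\mathbb R,
$$

*has a sufficient statistic distributed as $N(\langle a,\Delta\rangle,\sigma^2)$, where $\sigma\ge r\,s_\Sigma(W)$.*

*Proof.* Put $\sigma_0=|f'ah|/\|f-\bar f\mathbf 1\|$. Since $s_\Sigma(W)^2=\|Wh\|^2+\epsilon/n_w$, we have $\sigma_0\ge r\,s_\Sigma(W)$ for small $\epsilon$.

For (i), $V$ equals $a$ on the rectangle and $V'\mathbf 1=0$. Thus $f'ah=(f-\bar f\mathbf 1)'Vh$, and Cauchy–Schwarz gives $s_\Sigma(V)\ge\|Vh\|\ge\sigma_0$.

For (ii), the mean of $Y$ is $\tau(f-\bar f\mathbf 1)h'$. The GLS estimator of $\tau$ is sufficient and normal, with precision

$$
\|f-\bar f\mathbf 1\|^2\,h'\Sigma^{-1}h\le\|f-\bar f\mathbf 1\|^2 .
$$

Multiplying it by $f'ah$ gives the required statistic, with $\sigma\ge\sigma_0$. ∎

### A.2 Proof of Theorem 1

*Step 1: the TWFE variance.* For numbers $y_0,\dots,y_k$ with size-weighted running means $\bar y_j$, the usual update of a sum of squares gives

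$$
\sum_{j=0}^kn_j(y_j-\bar y_k)^2=\sum_{j=1}^k\kappa_j(y_j-\bar y_{j-1})^2,\qquad
\kappa_j=\frac{n_j(n_0+m_{j-1})}{n_0+m_j}.
$$

Taking $y_j=\ell_j$ shows that $B_j-B_{j-1}=\kappa_j(\ell_j-\bar\ell_{j-1})^2$. Taking $y_j=x_j'h$ and $k=J$ then gives

$$
\|\widetilde Dh\|^2=\sum_{j=1}^J(B_j-B_{j-1})(b_j'h)^2. \tag{7}
$$

Each $b_j$ sums to zero. It equals one at every $t\ge g_j$, because $x_{lt}=\ell_l$ there for all $l\le j$.

*Step 2: a family of unbiased estimators.* Let $\phi_k\in\mathbb R^G$ equal one on cohorts $1,\dots,k$ and $-m_k/(G-m_k)$ elsewhere, with $\phi_0=0$. Then $\phi_k$ sums to zero and $\|\phi_k\|^2=A_k$.

Put $v_k=\phi_k-\phi_{k-1}$. This vector sums to zero and vanishes on cohorts $1,\dots,k-1$. For $j<k$, $\phi_j$ is constant on the remaining units, so $v_k\perp\phi_j$. The $v_k$ are therefore orthogonal, with $\|v_k\|^2=A_k-A_{k-1}$.

Choose any $c_k\in\mathbb R^T$ that sums to zero and equals one at every $t\ge g_k$. Set

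$$
V=\frac1{N_1}\sum_{k=1}^Jv_kc_k'. \tag{8}
$$

Its rows and columns sum to zero. If unit $i$ is in cohort $j$ and $t\ge g_j$, only terms with $k\le j$ contribute to $V_{it}$, and each has $c_{kt}=1$. Thus $N_1V_{it}=\sum_{k\le j}v_{ki}=\phi_{ji}=1$. Hence $V\in\mathcal V(u)$, and orthogonality gives

$$
N_1^2\|Vh\|^2=\sum_k(A_k-A_{k-1})(c_k'h)^2. \tag{9}
$$

*Step 3: the upper bound.* Since $A_k\le RB_k$, we have $\omega_{kj}=0$ for $j>k$ and $\sum_{j\le k}\omega_{kj}=1$. The intervals $[A_{k-1},A_k]$ have disjoint interiors, so

$$
\sum_k(A_k-A_{k-1})\,\omega_{kj}\le R(B_j-B_{j-1}).
$$

By Step 1, $c_k=\sum_{j\le k}\omega_{kj}b_j$ is admissible in (8). The resulting estimator is $\widehat\theta$, because

$$
Y'v_k=\frac{n_kG}{G-m_{k-1}}(\bar Y_k-\bar Y_{>k}).
$$

Now (9), Jensen's inequality and (7) give

$$
N_1^2\|Vh\|^2\le\sum_{k,j}(A_k-A_{k-1})\,\omega_{kj}(b_j'h)^2\le R\|\widetilde Dh\|^2=Rn_w^2\|Wh\|^2 .
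$$

By (6), the worst-case ratio of $\widehat\theta$ is at most $(n_w/N_1)\sqrt R$.

*Step 4: the lower bound.* Choose $k$ with $A_k/B_k=R$, and let $f$ be the indicator of cohorts $1,\dots,k$. Choose $h\in\mathcal H_k$ with

$$
\mathbf 1'h=1,\qquad \sum_{t<g_j}h_t=\ell_j-\bar\ell_k\quad(j>k).
$$

This is possible because each of the intervals $[g_k,g_{k+1}),\dots,[g_J,T]$ contains a period.

Then $x_j'h=\ell_j$ for $j\le k$ and $x_j'h=\bar\ell_k$ for $j>k$. Consequently $\|\widetilde Dh\|^2=B_k$. Also $f'uh=m_k/N_1$ and $\|f-\bar f\mathbf 1\|^2=m_k(G-m_k)/G$. The ratio in (5) at $(f,h)$ is therefore $(n_w/N_1)\sqrt R$.

Lemma 1(i) completes (a) and (b). Part (c) follows from Lemma 1(ii), since the minimax squared error for an unrestricted normal mean is its variance. ∎

### A.3 Exposure and standard estimators

*Proof of Proposition 1.* (a) Any $V\in\mathcal V(u)$ is doubly centered, so $\langle V,W\rangle=\langle V,D\rangle/n_w=1/n_w=\|W\|_F^2$. Hence

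$$
\|V\|_F^2=\|W\|_F^2+\|V-W\|_F^2\ge\frac1{n_w}+\frac{\Gamma^2}{N_1}.
$$

Taking $\Sigma=I$ proves the inequality. If $J\ge2$, then $\Gamma>0$. If $J=1$, then $W\in\mathcal V(u)$ and $\rho=1$.

(b) The sum of squares between adopters and never-treated units gives $B_k\ge n_0m_k\ell_1^2/(n_0+m_k)$. Thus

$$
\frac{A_k}{B_k}\le\frac{G(n_0+m_k)}{(G-m_k)\,n_0\ell_1^2}\le\Big(\frac{G}{n_0\ell_1}\Big)^2 .
$$

Also $n_ww_{\min}=\ell_1-\bar\ell_J\le\ell_1n_0/G$. Combining these bounds proves the inequality. As $n_0\to\infty$, $A_1/B_1\to\ell_1^{-2}$ and $n_ww_{\min}\to\ell_1$, which proves sharpness.

(c) Take $(g_1,g_2)=(2,T)$ and $(n_0,n_1,n_2)=(n^2,1,n)$, and let $n\to\infty$. The treated entries of $\widetilde D$ tend to $1/T$ in cohort 1 and to $(T-1)/T$ in cohort 2. Cohort 1's share of treated cells vanishes. So the weights are eventually positive, $\Gamma\to0$, and $n_w/N_1\to(T-1)/T$. Finally, $A_1/B_1\to T^2$ and $A_2/B_2\to T^2/(T-1)^2$. ∎

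*Proof of Proposition 2.* (a) Let $h=e_{g_1-1}-e_{g_1-2}$, where $e_t$ is a coordinate vector. Then $Wh=0$. The long-difference estimator gives cohort 1 negative weight at $g_1-1$ and zero weight at $g_1-2$. Thus $Vh\ne0$, and (6) applies.

(b) Imputation is best linear unbiased under spherical errors (Borusyak et al., 2024). It is therefore the element of $\mathcal V(u)$ with least Frobenius norm. We verify that it is (8) with $c_k=x_k/\ell_k$; see Aguilar-Loyo (2025) for a related explicit representation.

Let $U\in\mathcal V(0)$. The vector $Ux_k$ consists of the row sums of $U$ over $t\ge g_k$. It vanishes on cohorts $1,\dots,k$ and sums to zero. Since $v_k$ is constant on the other units, $v_k'Ux_k=0$. The proposed matrix is thus orthogonal to $\mathcal V(0)$, as required.

The $x_k$ are linearly independent, so $y_k=x_k'h$ ranges over $\mathbb R^J$. By (9) and $A_k-A_{k-1}=n_k\beta_k\ell_k^2$,

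$$
\xi=\sup_{y\ne0}\frac{\sum_kn_k\beta_ky_k^2}{\sum_kn_ky_k^2-(\sum_kn_ky_k)^2/G}.
$$

A number $x>0$ bounds this ratio exactly when $\sum_kn_k(x-\beta_k)y_k^2\ge x(\sum_kn_ky_k)^2/G$ for all $y$. By Cauchy–Schwarz, this is equivalent to

$$
x>\max_k\beta_k\qquad\text{and}\qquad \sum_k\frac{n_k}{G}\frac{x}{x-\beta_k}\le1 .
$$

The last sum decreases from infinity to $m_J/G<1$, which gives the stated root.

(c) Here $n_w\asymp N_1\asymp G$. We have $A_k\asymp G$ for $k<J$ and $A_J\asymp G^2/n_0$. Also $B_1\asymp n_0$ and $B_k\asymp G$ for $k\ge2$. Thus $R\asymp G/n_0$. Taking $y=\mathbf 1$ above gives $\xi\ge A_J/(n_0m_J/G)=(G/n_0)^2$. ∎

### A.4 Proof of Theorem 2

(a) Let $V$ be the weight matrix of $\widehat\theta$. Assumption 2 gives $n_w\asymp N_1\asymp G$. The entries of $b_j$ are bounded by $2T$, and those of $v_k$ by $2G/n_0$. Each row of $V$ therefore has norm $O(1/G)$, while $s_\Sigma(V)^2\ge\lambda_{\min}(\Sigma)/N_1$. Lyapunov's theorem yields

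$$
\frac{\widehat\theta-\mathrm{ATT}}{s_\Sigma(V)}=\frac{\langle V,\varepsilon\rangle}{s_\Sigma(V)}\Rightarrow N(0,1).
$$

This quantity does not depend on $(\mu,\lambda,\Delta)$.

Let $Z_i=d_i'\varepsilon_i$, and let $\bar\varepsilon$ be the mean error path. The vector of estimated scores $d_i'\widehat\varepsilon_i$ equals $Z-e+\nu$, where

$$
e_i=d_i'\bar\varepsilon+\frac{\|d_i\|^2}{n_w}\sum_jZ_j .
$$

The vector $\nu$ is nonrandom. It consists of the scores obtained from the noiseless outcome $\Delta$, so $\|\nu\|\le\max_i\|d_i\|\,\|\Delta\|_F$.

The $d_i$ are bounded, which gives $\mathbb E\|e\|^2=O(1)$. The fourth-moment condition gives $\|Z\|^2/(n_w^2s_\Sigma(W)^2)\to_p1$, and the denominator is of order $G$. If $\nu\ne0$, projection orthogonal to $\nu$ shows that

$$
\|Z+\nu\|^2\ge\|Z\|^2-\frac{(\nu'Z)^2}{\|\nu\|^2}.
$$

The last term has expectation at most $\max_i\mathbb EZ_i^2=O(1)$, whatever $\nu$ is. Hence, for each $\epsilon>0$,

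$$
\sup_{\mu,\lambda,\Delta}\Pr\{\widehat{\mathrm{SE}}<(1-\epsilon)s_\Sigma(W)\}\to0 .
$$

Combine this with $s_\Sigma(V)\le\rho\,s_\Sigma(W)$ and the uniform convergence of distribution functions to $\Phi$. Letting $\epsilon\downarrow0$ proves (a).

(b) Choose $r<r'<\rho$. Apply Lemma 1(ii) with $r'$ and the pair $(f,h)$ from Step 4 of A.2. Under replication with this $\Sigma$ fixed, both $\sigma$ and $s_\Sigma(W)$ are proportional to $G^{-1/2}$. Thus $\sigma\ge r's_\Sigma(W)$ throughout.

Restrict the submodel to $|\mathrm{ATT}|\le L\sigma$, with $L$ fixed. Then $\|\Delta\|_F=O(1)$ and $\|\nu\|=O(1)$, so $\widehat{\mathrm{SE}}/s_\Sigma(W)\to_p1$ uniformly. In particular, $\widehat{\mathrm{SE}}\le\sigma/r$ with probability tending to one.

It remains to bound the probability that $|\widetilde\theta-\mathrm{ATT}|\le t\sigma$, where $t=z/r$. By sufficiency, this is the problem of locating $\vartheta\in[-L,L]$ to within $t$ from an observation $x\sim N(\vartheta,1)$. Average over a uniform prior on $\vartheta$. The success probability of any rule is at most

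$$
\frac1{2L}\Big[\int_{|x|\le L}(2\Phi(t)-1)\,dx+\int_{|x|>L}\Phi(L-|x|)\,dx\Big]=2\Phi(t)-1+O(1/L).
$$

Let $G\to\infty$ and then $L\to\infty$. ∎

### A.5 Proof of Theorem 3 and the formula for $\zeta$

Let $r$ be the right side of (5). Lemma 1(i) gives $\rho(a)\ge r$, so suppose $r<\infty$.

We use the theorem of Parrott (1978). For conformable matrices $P,Q,N$, in operator norm,

$$
\min_X\left\|\begin{pmatrix}P&Q\\X&N\end{pmatrix}\right\|
=\max\left\{\big\|\begin{pmatrix}P&Q\end{pmatrix}\big\|,\ \left\|\begin{pmatrix}Q\\N\end{pmatrix}\right\|\right\}.
$$

Equivalently, let $E\subset E'$ and $H'\subset H$ be Euclidean spaces. If bilinear forms on $E\times H$ and $E'\times H'$ have norm at most $r$ and agree on $E\times H'$, they have a common extension to $E'\times H$ of norm at most $r$.

Put $E_k=\{f-\bar f\mathbf 1:f\in\mathcal F_k\}$ and $H_k=W\mathcal H_k$. The $E_k$ increase with $k$, and the $H_k$ decrease. Define a form on $E_k\times H_k$ by

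$$
\psi_k(f-\bar f\mathbf 1,\,Wh)=f'ah .
$$

It is well defined because centering is injective on $\mathcal F_k$, and because $r<\infty$ forces $f'ah=0$ whenever $Wh=0$. Its norm is at most $r$.

Start with $\psi_1$. Suppose a form on $E_k\times H_1$ has norm at most $r$ and extends $\psi_1,\dots,\psi_k$. It agrees with $\psi_{k+1}$ on $E_k\times H_{k+1}$, where both equal $\psi_k$. Parrott's theorem gives a common extension to $E_{k+1}\times H_1$ with the same norm bound.

The final form is represented by a $G\times G$ matrix $X$ with $\|X\|\le r$ and range in $E_J\subset\mathbf 1^\perp$. Set $V=XW$. Its rows and columns sum to zero. Every treated cell $(i,t)$ lies in one of the rectangles. Taking $f$ and $h$ to be the corresponding coordinate vectors gives $V_{it}=a_{it}$. Finally, $\|Vh\|\le r\|Wh\|$ for all $h$, and (6) completes the proof. ∎

*Formula for $\zeta$.* Let $\widehat\ell_k$ be the size-weighted mean of $\ell_1,\dots,\ell_k$, and put $C_k=\sum_{j=1}^kn_j(\ell_j-\widehat\ell_k)^2$. Then

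$$
\zeta^2=\max_k\lambda_{\max}\left[\begin{pmatrix}C_k/B_k&0\\0&0\end{pmatrix}+A_kp_kp_k'\right],\qquad
p_k=\begin{pmatrix}(\widehat\ell_k-\bar\ell_k-n_w/N_1)/\sqrt{B_k}\\[2pt]\sqrt{(m_J-m_k)/\{G(n_0+m_k)\}}\end{pmatrix}. \tag{10}
$$

To prove this, take $h\in\mathcal H_k$ and put $\tau=\mathbf 1'h$. On groups $j=0,\dots,k$, the vector $\widetilde Dh$ equals $\tau(\ell_j-\bar\ell_k)+d$ for some $d$. If $k=J$, then $d=0$ and $\|\widetilde Dh\|^2=\tau^2B_J$.

If $k<J$, the values $x_j'h$ for $j>k$ can be chosen freely, as in Step 4 of A.2. So $(\tau,d)$ is unrestricted. The later entries of $\widetilde Dh$ sum to $-(n_0+m_k)d$, and the norm is smallest when they are equal. Its square is then

$$
\tau^2B_k+d^2\,\frac{G(n_0+m_k)}{m_J-m_k}.
$$

For $f\in\mathcal F_k$, we have $n_wf'(w-u)h=f'y$, where $y$ equals $\tau(\ell_j-\bar\ell_k-n_w/N_1)+d$ on cohort $j\le k$ and is zero elsewhere. On $\mathcal F_k$, the Gram matrix of centering is $I-\mathbf 1\mathbf 1'/G$. Inverting it gives

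$$
\sup_{f\in\mathcal F_k}\frac{(f'y)^2}{\|f-\bar f\mathbf 1\|^2}
=\|y\|^2+\frac{(\mathbf 1'y)^2}{G-m_k}
=\tau^2C_k+A_k\{\tau(\widehat\ell_k-\bar\ell_k-n_w/N_1)+d\}^2 .
$$

Maximizing the ratio of the two quadratic forms in $(\tau,d)$ proves (10). ∎

### A.6 Proof of Theorem 4

(a) We have $\zeta>0$ because $w\ne u$, and $\zeta<\infty$ by (10). Let $V\in\mathcal V(w-u)$ attain $\zeta$. Then $\langle V,Y\rangle/s_\Sigma(W)$ is normal with mean $\eta$ and variance at most $\zeta^2$. Add independent normal noise to make the variance exactly $\zeta^2$. Pass when the absolute value is at most $\zeta t_b$, where $b=\eta^\dagger/\zeta$. This is a certificate with power $\Pi(b)>\gamma$ under homogeneous effects.

Conversely, fix $0<r<\zeta$. Theorem 3 and Lemma 1(ii) give a covariance and a submodel through $\Delta=0$ whose sufficient statistic is $N(\eta,s^2)$ with $s\ge r$. By continuity, any certificate passes with probability at most $\gamma$ at $\eta=\pm\eta^\dagger$. Apply the Neyman–Pearson lemma to the equal mixture of these two points against $\eta=0$. The power is at most $\Pi(\eta^\dagger/s)$.

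The function $\Pi$ is continuous. It is nondecreasing because a rule may add noise. Letting $r\uparrow\zeta$ proves (a).

(b) The largest event time occurs only for cohort 1 at date $T$. Its weight is the smallest, and is strictly below $1/N_1$ because $J\ge2$. Hence $\Gamma_S>0$.

Suppose some $t$ with $g_1<t\le T$ is not an adoption date. Take $h=e_t-e_{t-1}$, and let $f$ indicate cohort 1. Then $Wh=0$. The profile $fh'$ has inner product $n_1$ with the centered indicator of event time $t-g_1$, so $P_S(fh')\ne0$.

Let $\Sigma=I+Lhh'$. Then $s_\Sigma(W)$ does not depend on $L$. In the submodel displayed in Lemma 1, we can therefore fix a $\tau$ with $K_S>\eta^\dagger$ for all $L$. The Fisher information for $\tau$ is

$$
\|f-\bar f\mathbf 1\|^2\,\frac{\|h\|^2}{1+L\|h\|^2}\to0\qquad(L\to\infty).
$$

The total variation distance between this point and $\tau=0$ thus vanishes. Guaranteed power is at most $\gamma$, and a rule that ignores the data attains $\gamma$.

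Now suppose every period from $g_1$ to $T$ is an adoption date. If $h\in\mathcal H_1$ and $Wh=0$, then $x_j'h=x_0'h=0$ for all $j$. The equation for $j=1$ gives $\mathbf 1'h=0$. The others make every partial sum of $h$ vanish, so $h=0$. By Theorem 3, $\rho(a)$ is finite for every $a$.

Take an orthonormal basis $a_1,\dots,a_p$ of the centered part of $S$, and estimate each $\langle a_j,\Delta\rangle$ with a matrix attaining $\rho(a_j)$. Multiply the resulting vector by $\Gamma_S/(\sqrt{N_1}s_\Sigma(W))$. It is Gaussian, its mean has norm $K_S$, and its covariance is at most $cI$, where $c=\Gamma_S^2\sum_j\rho(a_j)^2/N_1$.

Add independent noise to make the covariance $cI$. Pass when the squared norm divided by $c$ is below the $\gamma$ quantile of $\chi_p^2((\eta^\dagger)^2/c)$. Noncentral chi-square laws are strictly stochastically increasing in the noncentrality. This rule is therefore a certificate whose power exceeds $\gamma$ and does not depend on $\Sigma$. ∎

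## Appendix B. Application construction

The minimum-wage cohort sizes are those reported by Halkiewicz (2026), with $n_0=1{,}377$. They give $N_1=1{,}430$ and $n_w=703.86$.

For the castle-doctrine panel, that paper reports 21 adopters and $n_0=29$ but does not list the cohorts. We use the sizes below. They reproduce its $\Gamma=0.2114$ and its 20 group-time cells, and give $N_1=95$ and $n_w=34.713$.

| Design | $g_k$ | $n_k$ | $A_k$ | $B_k$ | $(n_w/N_1)\sqrt{A_k/B_k}$ | Eigenvalue in (10) |
|---|---|---|---|---|---|---|
| Minimum wage | 4 | 100 | 104.58 | 17.124 | 1.216 | 0.0774 |
| | 6 | 223 | 376.20 | 108.11 | 0.918 | 0.0615 |
| | 7 | 584 | 1504.42 | 345.00 | 1.028 | 0.0513 |
| Castle doctrine | 6 | 1 | 1.020 | 0.1997 | 0.826 | 0.0416 |
| | 7 | 13 | 19.444 | 2.7503 | 0.972 | 0.0633 |
| | 8 | 4 | 28.125 | 3.5277 | 1.032 | 0.0400 |
| | 9 | 2 | 33.333 | 4.0317 | 1.051 | 0.0301 |
| | 10 | 1 | 36.207 | 4.3643 | 1.052 | 0.0374 |

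## Appendix C. Extensions and implementation notes

### C.1 Unequal covariances

The rows of $W$ and of the weight matrix of $\widehat\theta$ are constant within groups. Their variances therefore depend on unit-specific covariances only through the group averages $\bar\Sigma_k$. Suppose $\Sigma\preceq\bar\Sigma_k\preceq H\Sigma$ for $k=0,\dots,J$, for some fixed $\Sigma\succ0$ and $H\ge1$. Then

$$
\operatorname{Var}(\widehat\theta)\le H\rho^2s_\Sigma(W)^2\le H\rho^2\operatorname{Var}(\widehat\beta).
$$

The proof of Theorem 2(a) goes through with the true variances in place of $s_\Sigma^2$, and its conclusion holds with $\sqrt H\rho$ in place of $\rho$. The castle-doctrine verdict survives for $H\le1.28$.

### C.2 Unrestricted covariances

If $J\ge2$ and every unit has its own unrestricted covariance, no $V\in\mathcal V(u)$ has a finite worst-case ratio. Concentrating the noise on one unit and arguing as in (6) would force each row of $V$ to be a multiple of $d_i$. For a unit in cohort 1, that row equals $1/N_1$ at both $g_1$ and $g_2$. But $d_{ig_1}-d_{ig_2}=n_2/G\ne0$, a contradiction.
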